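# The Capacity of the MIMO Relay Channel Is at Least 59% of the Cutset Bound and Can Be Less Than 72%

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Kim proved that partial decode–forward achieves half of the cutset bound on every Gaussian multiple-antenna relay channel with independent noises and average power constraints. For the same model, this paper studies how far their factor of 2 can be lowered when arbitrary codes are allowed. The worst-case ratio of the cutset bound to the capacity is shown to be less than 1.7 for all numbers of antennas, and greater than 1.4 whenever the receiver has at least two antennas. The first result uses bursts whose positions are chosen by the message. The second follows from a new converse for relay channels with orthogonal receiver components.

## I. Introduction

In the relay channel of van der Meulen [1], a third node overhears a transmission and helps to deliver it. Its capacity is unknown even under Gaussian noise. It is therefore usual to approximate the capacity by the cutset bound of Cover and El Gamal [2] and to ask how large the error can be.

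For multiple-antenna (MIMO) Gaussian channels, Jin and Kim [3] gave two answers. Partial decode–forward loses at most $\min(t_1,r_2)$ bits against the cutset bound, where $t_1$ and $r_2$ count the sender's antennas and the relay's receiving antennas. It also loses at most a factor of 2, which is the more informative statement at low signal-to-noise ratio (SNR). The factor 2 is exact for partial decode–forward (Remark 1). Two explanations are then possible: the scheme falls short of the capacity, or the capacity falls short of the cutset bound. We show that both effects occur and bound their sizes.

Earlier work bears on each side. Gerdes, Hellings, Weiland, and Utschick [4] proved that Gaussian inputs are optimal for partial decode–forward, and Hellings, Gest, Wiegart, and Utschick [5] studied the resulting optimization. El Gamal, Mohseni, and Zahedi [6] improved compress–forward by transmitting in bursts. For single antennas, they also approximated the minimum energy per bit within factors smaller than 2. That quantity optimizes the division of energy between sender and relay, whereas both powers are prescribed here. We know of no factor below 2 for the general MIMO channel.

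Converses stronger than the cutset bound were obtained by Wu and Özgür [7] and Wu, Barnes, and Özgür [8], with further methods in [9], [10]. El Gamal, Gohari, and Nair [11] recovered and extended these results. At low SNR, the bounds of [8], [11] exhibit channels on which the ratio of the cutset bound to the capacity is asymptotically at least $4/3$. This is the largest ratio that we could extract from the literature.

This paper narrows the range from $[4/3,2]$ to $(1.4,1.7)$. The exact worst-case ratio is not determined. The contributions are as follows.

- For all numbers of antennas, gains, and powers, the capacity is at least $0.59$ times the cutset bound (Theorem 1).
- The underlying scheme, *hidden time sharing*, transmits in bursts while keeping the channel input nearly white Gaussian (Proposition 3). Ordinary time sharing among the same Gaussian components does not reach $0.59$ (Remark 2).
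- With two antennas at the receiver and one at each other node, the cutset bound can exceed the capacity by a factor greater than $1.406$ (Theorem 2).
- For single-antenna links with orthogonal receiver components and a relay weaker than the receiver, we give a closed-form converse that improves on [11, Prop. 2] at low SNR (Proposition 4).

Several ingredients are borrowed. The coding theorem is [2, Th. 7], and bursty compression comes from [6]. Kramer [12] let the schedule of a half-duplex relay carry information, and unitarily rotated inputs appear in Marzetta and Hochwald [13]. We also use Costa's auxiliary variable [14] and an entropy continuity estimate in the spirit of Polyanskiy and Wu [15]. The converse uses the I-MMSE relation [16] and the representation of entropy by Föllmer's drift; see Lehec [17].

Section II gives the model and the results. Section III proves achievability, and Section IV proves the converse. Two auxiliary lemmas are proved in the Appendix.

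Logarithms are natural. We write $|M|$ for a determinant, $M^{\mathsf H}$ for a conjugate transpose, $\preceq$ for the positive semidefinite order, and $x^+=\max(x,0)$.

## II. Problem Setup and Main Results

As in [3], the relay and the receiver observe

$$
Y_2=G_{21}X_1+Z_2,\qquad Y_3=G_{31}X_1+G_{32}X_2+Z_3 .
$$

The inputs $X_1\in\mathbb C^{t_1}$ and $X_2\in\mathbb C^{t_2}$ each have average power at most $P$. The noises $Z_2\sim\mathrm{CN}(0,I_{r_2})$ and $Z_3\sim\mathrm{CN}(0,I_{r_3})$ are independent and memoryless, and the relay is strictly causal. Let $C$ be the capacity.

Put $A=G_{21}^{\mathsf H}G_{21}$, $B=G_{31}^{\mathsf H}G_{31}$, and $G_{3*}=[G_{31}\ G_{32}]$. For $Q\succeq0$, define

$$
\alpha(Q)=\log|I+AQ|,\qquad \beta_q(Q)=\log|I+(B+qA)Q|,
$$

and abbreviate $\beta=\beta_0$ and $\gamma=\beta_1$. These functions are increasing and concave, and $\gamma\le\alpha+\beta$.

**Proposition 1** (Cutset and decode–forward bounds [2], [3]). *The capacity is at most*

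$$
R_{\rm CS}=\max_K\min\bigl\{\log|I+G_{3*}KG_{3*}^{\mathsf H}|,\ \gamma(K_{1|2})\bigr\}. \tag{1}
$$

*Here $K$ ranges over covariance matrices of jointly Gaussian $(X_1,X_2)$ whose diagonal blocks satisfy $\operatorname{tr}K_j\le P$, and $K_{1|2}=\operatorname{Cov}(X_1|X_2)$. Replacing $\gamma$ by $\alpha$ in (1) gives an achievable rate.*

We need one more known bound, in which the relay decodes part of the message and compresses what remains. We state it for independent inputs, with the standard extension to Gaussian channels under power constraints.

**Proposition 2** ([2, Th. 7]). *The rate*

$$
\begin{aligned}
\min\bigl\{&I(U;Y_2|X_2)+I(X_1;\hat Y_2,Y_3|X_2,U),\\
&I(X_1,X_2;Y_3)-I(Y_2;\hat Y_2|X_1,X_2,U,Y_3)\bigr\}
\end{aligned}
$$

*is achievable for every distribution $F(u,x_1)F(x_2)F(\hat y_2|y_2,x_2,u)$ that meets the power constraints and satisfies $I(Y_2;\hat Y_2|X_2,U,Y_3)\le I(X_2;Y_3)$.*

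Our examples are receiver frequency-division channels,

$$
Y_2=g_{21}X_1+Z_2,\quad Y_3'=g_{31}X_1+Z_3',\quad Y_3''=g_{32}X_2+Z_3''. \tag{2}
$$

These are MIMO relay channels with $t_1=t_2=r_2=1$ and $r_3=2$. With $S_{jk}=|g_{jk}|^2P$ and $C_0=\log(1+S_{32})$, their cutset bound is

$$
R_{\rm CS}=\min\{\log(1+S_{31})+C_0,\ \log(1+S_{21}+S_{31})\}. \tag{3}
$$

*Remark 1.* Let all three gains in (2) equal 1, so that $R_{\rm CS}=\log(1+2P)$. For every input distribution, the partial decode–forward rate is at most

$$
I(U;Y_2|X_2)+I(X_1;Y_3|X_2,U)=I(X_1;Y_2|X_2)\le\log(1+P).
$$

Letting $P\to0$ shows that the factor 2 in [3, Th. 2] is exact for that scheme.

Our first result shows that the capacity obeys a better bound.

**Theorem 1.** *For all numbers of antennas and all $G_{21},G_{31},G_{32}$, and $P$,*

$$
C\ge0.59\,R_{\rm CS}.
$$

The proof rests on the following achievable rate.

**Proposition 3** (Hidden time sharing). *Let $K_1,K_2\succeq0$ have trace at most $P$, and put*

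$$
c=\log|I+G_{31}K_1G_{31}^{\mathsf H}+G_{32}K_2G_{32}^{\mathsf H}|-\beta(K_1). \tag{4}
$$

*Let $(Q,q)$ be a finitely valued random pair with $Q\succeq0$, $\mathsf EQ\preceq K_1$, and $0\le q<1$. Define*

$$
T=\alpha(K_1)+\mathsf E[\beta_q(Q)-\alpha(Q)],\qquad
H=\mathsf E\Bigl[\operatorname{rank}(Q)\log\frac1{1-q}\Bigr].
$$

*If $\mathsf E[\beta_q(Q)-\beta(Q)]+H\le c$, then*

$$
C\ge\min\{T,\ \beta(K_1)+c-H\}.
$$

Only the mean of $Q$ has to lie below $K_1$. The terms $\alpha(K_1)$ and $\beta(K_1)$ incur no penalty for bursts.

*Remark 2.* On the channel of Remark 1, take $q=1/2$, and let $Q=1$ with probability $P$ and $Q=0$ otherwise. As $P\to0$, Proposition 3 gives the rate $(1+\log\frac54-o(1))P\approx1.22P$.

Under ordinary time sharing, a slot of power $s$ requires $Q\le s$. It therefore contributes at most

$$
\log(1+(1+q)s)\le s+\log(1+q)-\frac q{1+q}\le s+\frac18\log\frac1{1-q}.
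$$

The last step follows by differentiation from $8q(1-q)\le(1+q)^2$. We may take $q=0$ when $Q=0$. Since $H\le C_0\le P$, the total rate is at most $9P/8$, which is asymptotically a fraction $9/16<0.59$ of the cutset bound.

Our second result limits every possible improvement of Theorem 1.

**Theorem 2.** *For all $t_1,t_2,r_2\ge1$ and $r_3\ge2$,*

$$
1.406<\sup\frac{R_{\rm CS}}{C}<1.695,
$$

*where the supremum is over gains and powers with $R_{\rm CS}>0$. The same bounds hold for the supremum over channels of the form (2).*

The upper estimate is Theorem 1. The lower estimate comes from the following converse.

**Proposition 4.** *Consider the channel (2) with $0<S_{21}\le S_{31}$ and $C_0>0$. Then*

$$
C\le S_{31}+\frac{S_{21}C_0}{C_0+2S_{31}-S_{21}}. \tag{5}
$$

*If $S_{21}=\frac23S_{31}$, then also*

$$
C\le1.0514\,S_{31}+\tfrac15C_0. \tag{6}
$$

For comparison, the bound of [11, Prop. 2] equals $S_{31}+S_{21}C_0/(C_0+S_{31})$ to first order as $P\to0$. Thus (5) is strictly smaller at low SNR whenever $S_{21}<S_{31}$.

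## III. Hidden Time Sharing

We first prove Proposition 3. We then construct bursts for arbitrary channel matrices and combine them with partial decode–forward.

### A. Coding Scheme (Proof of Proposition 3)

We apply Proposition 2 to blocks of $N\ge t_1$ channel uses, written as matrices with $N$ columns. Choose a list $(Q_j,q_j)$, $j=1,\dots,N$, in which each value of $(Q,q)$ with probability $p$ occurs $\lfloor Np\rfloor$ times. Fill the remaining places with $(0,0)$.

Take the following independent matrices, of which the Gaussian ones have independent columns.

- $\tilde X$ has $j$th column $\mathrm{CN}(0,Q_j)$.
- $\tilde U$ has columns $\mathrm{CN}(0,K_1-\mathsf EQ)$.
- $X_2$ has columns $\mathrm{CN}(0,K_2)$.
- $O$ is a Haar distributed $N\times N$ unitary matrix.

Set $U=(\tilde U,O)$ and $X_1=(\tilde U+\tilde X)O$. The power constraints hold. For each $j$ with $q_j>0$, the relay projects column $j$ of $Y_2O^{\mathsf H}$ onto the range of $G_{21}Q_j^{1/2}$ and adds white Gaussian noise of variance $(1-q_j)/q_j$ in that range. These vectors form $\hat Y_2$.

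Given $U$, multiplication by $O^{\mathsf H}$ produces $N$ independent Gaussian channels. Hence

$$
\begin{aligned}
I(X_1;Y_2|U)&=\textstyle\sum_j\alpha(Q_j),\\
I(X_1;\hat Y_2,Y_3|X_2,U)&=\textstyle\sum_j\beta_{q_j}(Q_j),\\
I(Y_2;\hat Y_2|X_1,X_2,U,Y_3)&\le NH,\\
I(Y_2;\hat Y_2|X_2,U,Y_3)&\le N\,\mathsf E[\beta_q(Q)-\beta(Q)]+NH .
\end{aligned}\tag{7}
$$

Without $U$, the input is close to a matrix $X^{\rm G}$ with i.i.d. $\mathrm{CN}(0,K_1)$ columns. Indeed, both laws are invariant under unitary multiplication on the right. By polar decomposition, they can be coupled as

$$
X_1=\Gamma^{1/2}\Omega,\qquad X^{\rm G}=\Gamma_{\rm G}^{1/2}\Omega,
$$

where $\Gamma,\Gamma_{\rm G}$ are their Gram matrices and $\Omega$ is an independent, uniformly distributed matrix with orthonormal rows. Both $\Gamma/N$ and $\Gamma_{\rm G}/N$ converge to $K_1$ in mean square. Therefore

$$
\mathsf E\|X_1-X^{\rm G}\|_F^2=\mathsf E\|\Gamma^{1/2}-\Gamma_{\rm G}^{1/2}\|_F^2=o(N).
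$$

Let $(S,S')$ be any signals independent of the independent standard noises $Z,Z'$. Write $S'+Z+\sqrt\epsilon Z'$ as the sum of $S+Z$ and $S'-S+\sqrt\epsilon Z'$. Data processing gives

$$
I(S';S'+Z+\sqrt\epsilon Z')\le I(S;S+Z)+\mathsf E\|S'-S\|_F^2/\epsilon .
$$

Apply this to the signals at the relay and at the receiver, and let $N\to\infty$ and then $\epsilon\to0$. We obtain

$$
I(X_1;Y_2)\ge N\alpha(K_1)-o(N),\qquad
I(X_1,X_2;Y_3)\ge N(\beta(K_1)+c)-o(N). \tag{8}
$$

Since $I(X_1;Y_3|X_2)\le N\beta(K_1)$, we also have $I(X_2;Y_3)\ge Nc-o(N)$. Moreover,

$$
I(U;Y_2|X_2)=I(X_1;Y_2)-I(X_1;Y_2|U).
$$

Substituting (7) and (8) in Proposition 2 proves the claim when its hypothesis is strict. If the hypothesis holds with equality and $c>0$, replace $q$ by 0 with a probability tending to zero. If $c=0$, then $\hat Y_2$ is empty and the constraint is automatic. ∎

### B. Bursts for Arbitrary Channel Matrices

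The matrices $A$, $B$, and the input covariance need not be simultaneously diagonalizable. We handle this by giving all bursts the same total SNR and controlling stronger signal directions with the next lemma.

**Lemma 1.** *Let $0\preceq M\preceq I$ have diagonal entries $m_i$. Let $D=\operatorname{diag}(d_i)\succeq0$ and $D_\tau=\operatorname{diag}(\min(d_i,\tau))$, where $\tau\ge0$. Then*

$$
\sum_{i:\,d_i>\tau}m_i\log\frac{1+d_i}{1+\tau}
\le\log\frac{|I+MD|}{|I+MD_\tau|}
\le\sum_{i:\,d_i>\tau}\log\frac{1+m_id_i}{1+m_i\tau}.
$$

Fix $\theta=3/2$. For $q\in\{0,4/9\}$, define

$$
\varphi_q(x)=\log\frac{1+\theta-\theta(1-q)x}{1+\theta x},
$$

together with the affine functions

$$
w_{4/9}(x)=0.1162-\tfrac{88}{105}\bigl(x-\tfrac12\bigr),\qquad
w_0(x)=-0.0014-\tfrac87\bigl(x-\tfrac12\bigr).
$$

For both values of $q$,

$$
\varphi_q\ge\theta w_q\ \text{ on }[0,\tfrac23],\qquad
w_q(\tfrac23)<0,\qquad
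w_q(x)\le0.6-x\ \text{ on }[0,0.31]. \tag{9}
$$

The last two properties are checked at the endpoints. For the first, $\varphi_{4/9}$ is convex on $[0,1]$, with value $\log(25/21)>0.1162\,\theta$ and slope $-44/35$ at $1/2$. Also $\varphi_0(x)=-2\operatorname{artanh}(\frac67(x-\frac12))$. Thus $\varphi_0-\theta w_0$ is decreasing, and at $2/3$ it equals $0.0021+\frac27-\log\frac43>0$.

**Lemma 2.** *Let $K\succeq0$ and $\gamma(K)>0$. There is a finitely valued random $Q\succeq0$ with $\mathsf EQ\preceq K$ and $\mathsf E\operatorname{rank}Q\le\frac23\gamma(K)$ such that, for both $q=0$ and $q=4/9$,*

$$
\mathsf E[\beta_q(Q)-\alpha(Q)]\ge\gamma(K)\,w_q\Bigl(\frac{\alpha(K)}{\gamma(K)}\Bigr).
$$

*Proof.* We first set aside the part of the signal that the relay hears well. Let $K_*$ maximize $\frac23\gamma-\alpha$ over $0\preceq K_*\preceq K$. Write $K_*=FF^{\mathsf H}$ with

$$
\Sigma=F^{\mathsf H}(A+B)F=\operatorname{diag}(\sigma_i).
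$$

Columns with $\sigma_i=0$ affect neither $\alpha$ nor $\gamma$ and are deleted. If no columns remain, then $Q=0$ and the sums below are empty.

Put $A_*=F^{\mathsf H}AF$. For every $\Delta\succeq0$, the matrix $F(I-\epsilon\Delta)F^{\mathsf H}$ is feasible for small $\epsilon>0$. Optimality therefore gives

$$
A_*(I+A_*)^{-1}\preceq\tfrac23\Sigma(I+\Sigma)^{-1}.
$$

Subtracting from $I$ and inverting yields

$$
\Theta:=\Sigma^{-1/2}A_*\Sigma^{-1/2}\preceq2(3I+\Sigma)^{-1}. \tag{10}
$$

Let $x_i$ be the diagonal entries of $\Theta$. Put $e_i=\log(1+\sigma_i)$, so that $\sum_ie_i=\gamma(K_*)$.

Call $i$ *strong* if $e_i>\theta$. Define a random diagonal matrix $D$ as follows. For strong $i$, let $d_i=\sigma_i$. For each other $i$, independently let $d_i=\theta$ with probability $e_i/\theta$ and $d_i=0$ otherwise. Set

$$
Q=F\Sigma^{-1/2}D\Sigma^{-1/2}F^{\mathsf H}.
$$

Since $e_i\le\sigma_i$, we have $\mathsf EQ\preceq K_*\preceq K$. Also $\mathsf E\operatorname{rank}Q\le\sum_ie_i/\theta\le\frac23\gamma(K)$, and

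$$
\alpha(Q)=\log|I+\Theta D|,\qquad\beta_q(Q)=\log|I+(I-(1-q)\Theta)D|.
$$

Let $\mathcal S=\{i:d_i>0\}$, and let $\Theta_{\mathcal S}$ be the corresponding principal submatrix. The matrix $D_\theta$ equals $\theta I$ on $\mathcal S$. Applying Lemma 1 to each determinant gives

$$
\beta_q(Q)-\alpha(Q)\ge\operatorname{tr}\varphi_q(\Theta_{\mathcal S})
+\sum_{i\ \rm strong}\Bigl[(1-x_i)\ell_i-\log\frac{1+x_i\sigma_i}{1+x_i\theta}\Bigr], \tag{11}
$$

where $\ell_i=\log\frac{1+\sigma_i}{1+\theta}$. By (10), the eigenvalues of $\Theta_{\mathcal S}$ lie in $[0,\frac23]$. Hence (9) gives

$$
\mathsf E\operatorname{tr}\varphi_q(\Theta_{\mathcal S})\ge\sum_i\min(e_i,\theta)\,w_q(x_i). \tag{12}
$$

Now fix a strong index and omit its subscript. By (10), $x\le2/(3+\sigma)<0.31$. The function $z(t)=x(1+t)/(1+xt)$ satisfies $z'=z(1-z)/(1+t)$ and $z(\sigma)\le2/3$. Since $z(1-z)\ge2/9$ on $[2/5,2/3]$,

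$$
\log\frac{1+x\sigma}{1+x\theta}-\frac25\ell
=\int_\theta^\sigma\frac{z(t)-2/5}{1+t}\,dt
\le\int_{2/5}^{2/3}\frac{z-2/5}{z(1-z)}\,dz\le0.16 .
$$

The bracket in (11) is thus at least $(0.6-x)\ell-0.16$. We have $\ell-(e-\theta)=\theta-\log(1+\theta)>0.58$ and $0.29\cdot0.58>0.16$. So the bracket is at least

$$
(0.6-x)(e-\theta)\ge(e-\theta)w_q(x).
$$

Together with (11) and (12), this proves $\mathsf E[\beta_q(Q)-\alpha(Q)]\ge\sum_ie_iw_q(x_i)$.

Finally, write $w_q(x)=\mu(x_0-x)$, where $\mu>0$ and $x_0<2/3$. Lemma 1 with $M=\Theta$, $D=\Sigma$, and $\tau=0$ gives $\sum_ie_ix_i\le\alpha(K_*)$. Therefore

$$
\sum_ie_iw_q(x_i)\ge\mu\bigl[x_0\gamma(K_*)-\alpha(K_*)\bigr]\ge\mu\bigl[x_0\gamma(K)-\alpha(K)\bigr].
$$

The last step uses the choice of $K_*$ and $\gamma(K_*)\le\gamma(K)$. ∎

### C. Multiplicative Gap (Proof of Theorem 1)

The cutset bound may spend sender power on coherent transmission, which Proposition 3 does not use. The next lemma lets us spend that power on the direct link.

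**Lemma 3.** *If $0\preceq K_0\preceq K'$, there is a matrix $Q'$ with $0\preceq Q'\preceq K'$ such that*

$$
\alpha(K')+\beta(Q')-\alpha(Q')\ge\max\{\alpha(K_0),\beta(K_0)\}+\beta(K')-\beta(K_0).
$$

Assume $R_{\rm CS}>0$, and measure all rates in units of $R_{\rm CS}$. Let $K$ attain (1), and define $c$ by (4). Scale $K_{1|2}$ down to a matrix $K_0$ with $\gamma(K_0)=1$. Put

$$
a=\alpha(K_0),\qquad b=\beta(K_0),\qquad R_0=\max(a,b).
$$

Decode–forward and direct transmission give $C\ge R_0$, so we may assume $R_0<0.59$. Write $a=\frac12+u$ and $R_0=\frac12+v$. Since $a+b\ge1$,

$$
|u|\le v,\qquad|b-\tfrac12|\le v,\qquad0\le v<0.09 .
$$

*The relay link.* Put $K'=K_0+5(K_1-K_0)$ and $L=(\beta(K')-b)/5$. For $s,t>1$ with $1/s+1/t=1$,

$$
G_{3*}KG_{3*}^{\mathsf H}\preceq G_{31}\bigl(K_0+s(K_1-K_0)\bigr)G_{31}^{\mathsf H}+tG_{32}K_2G_{32}^{\mathsf H}. \tag{13}
$$

To see this, split $X_1$ into $\mathsf E[X_1|X_2]$ and an independent remainder, and use $(y+z)(y+z)^{\mathsf H}\preceq syy^{\mathsf H}+tzz^{\mathsf H}$. This proves (13) with $K_{1|2}$ in place of $K_0$. Passing to $K_0$ only enlarges the right side.

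Recall that $\log|I+tM|\le t\log|I+M|$ for $M\succeq0$ and $t\ge1$. With $s=5$, (13) and $K'\succeq K_1$ give $1\le b+5L+\frac54c$. With $s=2$, (13) gives $1\le b+2(\beta(K_1)+c-b)$. Using also the concavity of $\beta$, we have

$$
c\ge0.8(1-b)-4L,\qquad\beta(K_1)+c\ge\frac{1+b}2>0.7,\qquad\beta(K_1)\ge b+L. \tag{14}
$$

*The mixture.* Let $Q_*$ be given by Lemma 2 for $K_0$. Then

$$
\begin{aligned}
T_1&:=a+\mathsf E[\beta_{4/9}(Q_*)-\alpha(Q_*)]\ge0.6162+\tfrac{17}{105}u,\\
T_0&:=a+\mathsf E[\beta(Q_*)-\alpha(Q_*)]\ge0.4986-\tfrac17u,\\
H_1&:=\log(9/5)\,\mathsf E\operatorname{rank}Q_*\le0.392 .
\end{aligned}\tag{15}
$$

For $0\le f\le4/5$, choose $(Q,q)$ in Proposition 3 as follows.

- With probability $f$, use $(Q_*,4/9)$.
- With probability $4/5-f$, use $(K_0,0)$ if $b\ge a$ and $(0,0)$ otherwise.
- With probability $1/5$, use $(Q',0)$ from Lemma 3.

Then $\mathsf EQ\preceq\frac45K_0+\frac15K'=K_1$. Concavity of $\alpha$ gives $T\ge R_0+L+f(T_1-R_0)$. Hence

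$$
C\ge\min\{R_0+L+f(T_1-R_0),\ \beta(K_1)+c-fH_1\} \tag{16}
$$

provided that $f(T_1-T_0+H_1)\le c$.

*The choice of $f$.* Put $p=0.09-v$. If $L\ge p$, take $f=0$; then (14) and (16) finish the proof. Otherwise, take $f=(p-L)/(T_1-R_0)$, which makes the first term in (16) equal to $0.59$.

By (15), $T_1-R_0\ge1.162(0.1-v)$. Since $p\le(0.9-v)(0.1-v)$,

$$
\frac p{T_1-R_0}\le\frac{0.9-v}{1.162}<\frac45,\qquad
\frac{pH_1}{T_1-R_0}\le0.31-0.2v. \tag{17}
$$

In particular, $f$ is admissible. Next, (15) gives

$$
\frac{R_0-T_0+H_1}{T_1-R_0}\le\frac{0.394+v+u/7}{0.1162-v+17u/105}.
$$

The right side decreases in $u$. Setting $u=-v$, we get

$$
\frac{p(R_0-T_0+H_1)}{T_1-R_0}
\le\frac{(0.09-v)(0.394+0.86v)}{1.162(0.1-v)}\le0.31+0.2v. \tag{18}
$$

The last inequality is equivalent to $0.000562-0.02038v+0.6276v^2\ge0$, and this quadratic has negative discriminant.

Multiply the second bound in (17) and the bound (18) by $1-L/p$. Since $0.31\pm0.2v\ge3p$,

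$$
fH_1\le0.31-0.2v-3L,\qquad f(R_0-T_0+H_1)\le0.31+0.2v-3L .
$$

Using (14) and $b\le\frac12+v$, we find

$$
f(T_1-T_0+H_1)=p-L+f(R_0-T_0+H_1)\le0.4-0.8v-4L\le c .
$$

Thus (16) applies. By (14) and $b\ge\frac12-v$, its second term satisfies

$$
\beta(K_1)+c-fH_1\ge0.49+0.2(b+v)\ge0.59 .
$$

This completes the proof. ∎

## IV. Receiver Frequency-Division Relay Channels

We now prove the converse. The observations of the relay and the receiver are revealed gradually, at separately chosen speeds. Each choice of speeds gives an upper bound on the relay's contribution. The main point is that a useful relay message requires the codeword to be partly predictable at low SNR, and this predictability reduces the information carried by the direct link.

### A. A Bound Along Paths

Fix a code of length $n$ for (2), and put $\rho=S_{21}/S_{31}\le1$. Let $X\in\mathbb R^{2n}$ list the real and imaginary parts of $\sqrt2\,g_{31}X_1^n$. It takes finitely many values. For random vectors, write $\|\xi\|^2=\frac12\mathsf E[\xi^{\mathsf T}\xi]$, so that $\|X\|^2\le nS_{31}$.

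Let

$$
V_s=sX+B_s',\qquad W_t=tX+B_t,
$$

where $B$ and $B'$ are standard Brownian motions, independent of each other and of $X$. Up to scaling and known phases, $V_1$ is the receiver's direct observation and $W_\rho$ is the relay's observation. Define

$$
g(\tau)=\|\mathsf E[X|V_\tau]\|^2,\qquad\mathcal D=\int_0^1g(\tau)\,d\tau .
$$

The function $g$ is nondecreasing. The I-MMSE relation [16] states that $I(X;V_1)=\int_0^1\|X-\mathsf E[X|V_\tau]\|^2d\tau$, which equals $\|X\|^2-\mathcal D$.

Let $J$ be a finite quantization of $(Y_3'')^n$, fine enough that $I(X;V_1,J)\ge I(X;V_1,(Y_3'')^n)-1$. Given $W_\rho$, it is independent of $X$ and of both processes. Put

$$
\delta=I(X;J|V_1),\qquad h=I(W_\rho;J|X).
$$

For reliable codes of rate $R$, Fano's inequality gives

$$
nR\le nS_{31}+\delta-\mathcal D+o(n). \tag{19}
$$

The capacity of the relay link gives

$$
\delta+h=H(J|V_1)-H(J|W_\rho)\le I(W_\rho;J)\le nC_0. \tag{20}
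$$

**Lemma 4.** *Let $s:[0,\rho]\to[0,\infty)$ be continuous and piecewise linear, with $s(0)=1$. Let $\eta(t)$ be piecewise constant, let $\lambda>0$, and put $k(t)=(1+1/\lambda)(1-\eta(t))^2$. Then*

$$
\delta\le\lambda h+(1+\lambda)nS_{31}\int_0^\rho\eta^2\,dt
+\int_0^\rho(k+s')^+\bigl[g(s+\rho)-g(s+t)\bigr]dt .
$$

*Proof.* For $s\ge0$ and $0\le t<\rho$, define

$$
F(s,t)=I(X;J|V_s,W_t)=H(J|V_s,W_t)-H(J|X,W_t).
$$

Then $F(1,0)=\delta$. Also $0\le F(s,t)\le H(J|W_t)-H(J|W_\rho)$, and the right side tends to zero as $t\uparrow\rho$ by martingale convergence.

We compute the derivatives of $F$. Discard values of $J$ with probability zero, and let

$$
f_j(t,w,x)=\mathsf P\{J=j\mid W_t=w,X=x\}.
$$

This is a Gaussian average of $\mathsf P\{J=j\mid W_\rho=\cdot\}$, with mean $w+(\rho-t)x$ and covariance $(\rho-t)I$. It is therefore smooth and positive. By Cauchy–Schwarz, $\sum_j|\nabla_wf_j|^2/f_j\le2n/(\rho-t)$.

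Given $(V_s,W_t)=(v,w)$, the posterior of $X$ is

$$
\pi(x)\propto\mathsf P\{X=x\}\exp\bigl(x^{\mathsf T}(v+w)-(s+t)x^{\mathsf T}x/2\bigr),
$$

and $J=j$ has probability $p_j=\sum_x\pi(x)f_j(t,w,x)$. Set

$$
\xi=X-\mathsf E[X|V_s,W_t],\qquad
u_t=\nabla_w\log f_J(t,W_t,X),\qquad
\Pi=\mathsf E[\,\cdot\mid V_s,W_t,J].
$$

Direct differentiation gives $\nabla_v\log p_J=\Pi\xi$ and $\nabla_w\log p_J=\Pi(\xi+u_t)$.

Evaluated along the processes, $p_j$ is a bounded martingale in each of $s$ and $t$ separately, and $f_j$ is a bounded martingale in $t$. Itô's formula for $p\log p$ yields

$$
\begin{aligned}
\partial_sH(J|V_s,W_t)&=-\|\Pi\xi\|^2,\\
\partial_tH(J|V_s,W_t)&=-\|\Pi(\xi+u_t)\|^2,\\
\partial_tH(J|X,W_t)&=-\|u_t\|^2 .
\end{aligned}\tag{21}
$$

The gradient bound above and the boundedness of $X$ justify taking expectations. They also make these derivatives continuous for $t<\rho$. The last identity gives $\int_0^\rho\|u_t\|^2dt=h$.

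Since $\sum_j\nabla_wf_j=0$, we have $\mathsf E[u_t|X,V_s,W_t]=0$. Thus $u_t$ is orthogonal to $\xi$. Decompose

$$
\Pi(\xi+u_t)=(1-\eta)\Pi\xi+\Pi(\eta\xi+u_t).
$$

Because $\Pi$ is a contraction, it follows that

$$
\|\Pi(\xi+u_t)\|^2\le k\|\Pi\xi\|^2+(1+\lambda)\bigl(\eta^2\|\xi\|^2+\|u_t\|^2\bigr). \tag{22}
$$

Here $\|\xi\|^2\le nS_{31}$. Moreover, $(W_t,J)$ is a degr0aded version of $W_\rho$, and $(V_s,W_t)$ is equivalent to one observation at SNR $s+t$. Hence

$$
\|\Pi\xi\|^2=\|\Pi X\|^2-g(s+t)\le g(s+\rho)-g(s+t). \tag{23}
$$

By (21) and (22),

$$
-\frac d{dt}F(s(t),t)\le(k+s')\|\Pi\xi\|^2+\lambda\|u_t\|^2+(1+\lambda)\eta^2nS_{31}.
$$

Substituting (23) and integrating proves the lemma. ∎

### B. Capacity Upper Bounds (Proof of Proposition 4)

To prove (5), fix $\eta\in(0,1)$ and put $k=(2-\rho)/\rho\ge1$. Determine $\lambda$ from $\lambda/(1+\lambda)=(1-\eta)^2/k$, and take $s(t)=(1-kt)^+$. The last integrand in Lemma 4 vanishes until $s$ reaches zero. Its integral is therefore at most

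$$
(k\rho-1)g(\rho)=(1-\rho)g(\rho)\le\mathcal D .
$$

Using (20) and $\mathcal D\ge0$, we obtain

$$
\frac{\delta-\mathcal D}n\le\frac{(1-\eta)^2}kC_0+\eta^2S_{21}.
$$

The minimum over $\eta$ is $S_{21}C_0/(C_0+kS_{21})$. Since $kS_{21}=2S_{31}-S_{21}$, (19) gives (5).

To prove (6), let $\rho=2/3$ and $\lambda=1/4$. Monotonicity of $g$ gives $\mathcal D\ge\mathcal D_1+\mathcal D_2$, where

$$
\mathcal D_1=\tfrac13g(\tfrac23),\qquad
\mathcal D_2=\int_0^{1/3}\bigl[g(\tfrac23+s)-g(\tfrac23)\bigr]ds
$$

are nonnegative. We use one path for each term.

For the first path, take $\eta=1/4$, so that $k=45/16$, and let $s(t)=(1-kt)^+$. Lemma 4 gives

$$
\delta\le\tfrac14h+\tfrac5{96}nS_{31}+\tfrac{21}8\mathcal D_1. \tag{24}
$$

For the second path, take $s(t)=1-2t$ and $\eta=3/8$ on $[0,1/3]$. There $k=125/64<2$, so the last integrand vanishes. On $[1/3,2/3]$, take $s(t)=2/3-t$ and $\eta=1/5$, so that $k+s'=11/5$. Lemma 4 gives

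$$
\delta\le\tfrac14h+\bigl(\tfrac{15}{256}+\tfrac1{60}\bigr)nS_{31}+\tfrac{11}5\mathcal D_2. \tag{25}
$$

Average (24) and (25) with weights $10/21$ and $11/21$. The coefficients of $\mathcal D_1$ and $\mathcal D_2$ become $5/4$ and $121/105<5/4$. Thus

$$
\delta\le\tfrac14h+0.06425\,nS_{31}+\tfrac54\mathcal D .
$$

By (20), $\delta-\mathcal D\le n(C_0/5+0.0514\,S_{31})$. Now (19) gives (6). ∎

### C. A Channel With a Large Gap (Proof of Theorem 2)

In (2), take $S_{31}=P$ and $S_{21}=S_{32}=2P/3$. By (3), $R_{\rm CS}=\log(1+5P/3)$. By (6) and $C_0\le2P/3$, we have $C\le1.185P$. Therefore

$$
\liminf_{P\to0}\frac{R_{\rm CS}}C\ge\frac{5/3}{1.185}>1.406 .
$$

For larger antenna configurations, add antennas with zero gains. These provide at most local randomness at the relay, which the converse already allows. The upper estimate follows from Theorem 1, since $1/0.59<1.695$. ∎

## Appendix

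*Proof of Lemma 1.* By continuity, assume $M\succ0$. Except at finitely many $t$,

$$
\frac d{dt}\log|I+MD_t|=\sum_{i:\,d_i>t}\bigl[(M^{-1}+D_t)^{-1}\bigr]_{ii}.
$$

For an index in this sum, $tE_i\preceq D_t\preceq tI$, where $E_i$ projects onto coordinate $i$. Also $(M^{-1}+tI)^{-1}\succeq M/(1+t)$, and the $i$th diagonal entry of $(M^{-1}+tE_i)^{-1}$ is $m_i/(1+tm_i)$. Each summand therefore lies between $m_i/(1+t)$ and $m_i/(1+tm_i)$. Integrate over $t\ge\tau$. ∎

*Proof of Lemma 3.* If $\beta(K_0)\ge\alpha(K_0)$, take $Q'=K'$. Otherwise, we use Costa's construction [14].

Let $X=X_0+X'$ have independent Gaussian summands with covariances $K_0$ and $K'-K_0$. Put $Y_2=G_{21}X+Z_2$ and $Y=G_{31}X+Z_3$. Let $\Phi$ be the minimum mean square error filter for estimating $X_0$ from $G_{21}X_0+Z_2$. Set

$$
U=X_0+\Phi G_{21}X',\qquad Q'=\operatorname{Cov}(X|U).
$$

The vector $U-\Phi Y_2$ equals the error of that estimate. With differential entropies taken on the range of $K_0$, this gives

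$$
I(U;Y_2)-I(U;X')=h(X_0)-h(U|Y_2)\ge\alpha(K_0).
$$

Consequently,

$$
\begin{aligned}
\alpha(K')-\alpha(Q')+\beta(Q')&=I(U;Y_2)+I(X;Y|U)\\
&\ge\alpha(K_0)+I(X';U)+I(X';Y|U)\\
&\ge\alpha(K_0)+I(X';Y).
\end{aligned}
$$

The last mutual information equals $\beta(K')-\beta(K_0)$. ∎
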